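# Linearizing Quadratic and Unruled Smooth Functions with the Fewest Convex Pieces: Exact Asymptotics in $\mathbb R^2$ and Nearly Tight Bounds in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the minimum number of convex pieces needed to linearize a possibly nonconvex $C^2$ function on a convex polytope, as the tolerance tends to zero. The lower bounds assume either that the function is quadratic with a constant tolerance, or that it is unruled, meaning that almost no point with invertible Hessian lies on a segment along which the function is affine. For two variables we determine the exact asymptotic constant. It is attained by continuous functions and cannot be improved by discontinuous or overlapping linear pieces. For $n$ variables we determine the constant within a factor polynomial in $n$, whatever the signature of the Hessian. This second lower bound holds for all mixed-binary convex formulations. If the Hessian is somewhere invertible and the tolerance is small, a mixed-integer linear formulation comes within $O(\log n)$ binary variables of the minimum, and within one when $n\le4$.

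## 1 Introduction

A common way to solve a mixed-integer nonlinear program is to replace each nonlinear function by a piecewise linear one with a guaranteed error, and then to solve a mixed-integer linear program (MILP), see Geißler et al. [2012]. Integer variables select a piece, and each piece has to be convex. The basic question is how few pieces suffice for a given error.

For one variable, optimal linearizations can be computed, see Rebennack and Kallrath [2015] and Ngueveu [2019]. Duguet et al. [2022] settle the question for the euclidean and elliptic norms of $\mathbb R^2$, and propose general functions of two variables as the next step. That problem is pursued by Duguet and Ngueveu [2022] and Duguet et al. [2026].

For convex functions, the asymptotic answer follows from the classical link between polytopal approximation and thin coverings by balls, see Fejes Tóth [1953], Gruber [1993] and Böröczky [2000]. That argument measures distances with the Hessian. It breaks down at a saddle, where the Hessian is not a metric and a piece can be arbitrarily elongated.

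The sharp results for saddles that we know of concern triangles. For the product $xy$ with absolute error $\varepsilon$, Pottmann et al. [2000] show that the best interpolating triangles have area $2\sqrt5\,\varepsilon$. Atariah et al. [2018] improve this by moving the vertices off the graph. Burlacu et al. [2026] show that the largest admissible triangle has area $32\sqrt3\,\varepsilon/9$. These results give no lower bound for pieces of other shapes.

This article makes two contributions. Both concern a $C^2$ function $f$ on a convex polytope, approximated inside a corridor of vertical width $\varepsilon w(x)$. Both assume that $f$ is unruled, or that it is quadratic with a constant tolerance (Definition 2.2).

First, for two variables, the minimum number $N(\varepsilon)$ of linear pieces with convex domains satisfies

$$
\lim_{\varepsilon\to0}\varepsilon N(\varepsilon)=\frac1{3\sqrt3}\int_{\det\nabla^2f>0}\frac{\sqrt{\det\nabla^2f}}{w}\;+\;\frac14\int_{\det\nabla^2f<0}\frac{\sqrt{|\det\nabla^2f|}}{w},\tag{1}
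$$

whether or not continuity is required. The constant in the first term is classical. To our knowledge, the second term and the formula for general $f$ are new.

Second, for $n$ variables, we allow a piece to be any convex subset of the corridor. The largest volume of its domain is then asymptotically that of an ellipsoid, independently of the signature of the Hessian. This determines the asymptotic number of such pieces within a factor $O(n\log n)$, and that of linear pieces within a factor $O(n^{5/2}\log^2n)$. It also bounds the number of binary variables in every convex formulation.

Section 2 describes the linearization and proves (1). Section 3 treats arbitrary dimensions and formulations. Section 4 applies the results to products of variables and to signed sums of euclidean norms. Section 5 concludes.

## 2 Linearization of a Smooth Function

We write $|A|$ for the volume of a set $A$, and $\beta_n$ for the volume of the unit ball of $\mathbb R^n$. Let $\theta_n$ be the infimum of the densities of periodic coverings of $\mathbb R^n$ by equal balls, and set $\beta_0=\theta_0=1$. Clearly $\theta_1=1$. Kershner [1939] proved $\theta_2=2\pi/\sqrt{27}$, and Rogers [1957] proved $\theta_n=O(n\log n)$.

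A covering of a cube can be repeated periodically. Hence covering a cube $K$ by translates of an ellipsoid $B$ takes at least $\theta_n|K|/|B|$ translates.

We use three classical results, for which see Schneider [2014].

- **Brunn–Minkowski.** Compact convex sets $A,A'$ of equal volume satisfy $|\frac12(A+A')|\ge|A|$.
- **John.** A convex body $S=-S$ contains a centered ellipsoid $B$ with $S\subset\sqrt n\,B$.
- **Blaschke–Santaló.** A convex body $S=-S$ and its polar satisfy $|S|\,|S^\circ|\le\beta_n^2$.

### 2.1 Method Description

Consider first $Q(x)=\frac12x^THx$, where $H$ has $p$ positive and $q=n-p$ negative eigenvalues. The error is required to stay in an interval of length $\omega$.

A linear change of variables, which multiplies volumes by $\sqrt{|\det H|}$, gives $Q=\frac12\|y\|^2-\frac12\|z\|^2$ with $y\in\mathbb R^p$ and $z\in\mathbb R^q$. Let $A\subset\mathbb R^p$ and $B\subset\mathbb R^q$ be the centers of periodic coverings by balls of radii $\sqrt{2\omega p/n}$ and $\sqrt{2\omega q/n}$. Define

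$$
g(y,z)=\max_{a\in A}\Big(a\cdot y-\tfrac12\|a\|^2\Big)-\max_{b\in B}\Big(b\cdot z-\tfrac12\|b\|^2\Big).\tag{2}
$$

Then

$$
Q-g=\tfrac12\operatorname{dist}(y,A)^2-\tfrac12\operatorname{dist}(z,B)^2\in[-\omega q/n,\ \omega p/n].
$$

The function $g$ is continuous, and it is affine on each product of a Voronoi cell of $A$ and a Voronoi cell of $B$. In the original variables, the number of these cells per unit volume can be made arbitrarily close to $\kappa_{p,q}\,\rho(H,\omega)$, where

$$
\rho(H,\omega)=\frac{\sqrt{|\det H|}}{\beta_n(2\omega)^{n/2}},\qquad
\kappa_{p,q}=\frac{\theta_p\theta_q\,\beta_n}{\beta_p\beta_q\,(p/n)^{p/2}(q/n)^{q/2}}\tag{3}
$$

and $0^0=1$. For $n=2$ we have $\kappa_{2,0}=\kappa_{0,2}=\theta_2$ and $\kappa_{1,1}=\pi/2$, which give the two constants in (1). The cells are hexagons in the definite case and parallelograms in the saddle case.

### 2.2 Approximation Error

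Let $D\subset\mathbb R^n$ be a convex polytope with nonempty interior, and let $f$ be $C^2$ in a neighborhood of $D$. Let $l,u:D\to\mathbb R$ be continuous, with $w=l+u>0$. The *corridor* of tolerance $\varepsilon$ is

$$
\mathcal K_\varepsilon=\{(x,t):x\in D,\ f(x)-\varepsilon l(x)\le t\le f(x)+\varepsilon u(x)\}.
$$

Absolute error corresponds to $l=u=1$, relative error for a positive $f$ to $l=u=f$, and overestimation to $l=0$.

**Definition 2.1.** A *convex piece* is a nonempty compact convex set $C\subset\mathcal K_\varepsilon$. Its *domain* $P$ is its projection onto $D$. Its *width* $\omega(C)$ is the length of the range of $t-f(x)$ on $C$. The piece is *linear* if it is the graph of an affine function on $P$. We count pieces in three ways.

- $N_{\rm conv}(\varepsilon)$ is the least number of convex pieces whose domains cover $D$.
- $N_{\rm lin}(\varepsilon)$ is the least number of linear pieces whose domains cover $D$.
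- $N_{\rm cont}(\varepsilon)$ is the least number of convex polytopes in a subdivision of $D$ such that some continuous function with graph in $\mathcal K_\varepsilon$ is affine on each of them. The polytopes have disjoint interiors but need not meet face to face.

We have $N_{\rm conv}\le N_{\rm lin}\le N_{\rm cont}$. The minimum for discontinuous linearizations on subdivisions lies between the last two numbers.

**Definition 2.2.** Let $Z$ be the set of points of $D$ at which $\nabla^2f$ is invertible and which lie on a nontrivial segment in $D$ along which $f$ is affine. The function $f$ is *unruled* if $Z$ has measure zero. The problem is *admissible* if $f$ is unruled, or if $f$ is a quadratic polynomial and $l,u$ are constant.

Put $\rho(x)=\rho(\nabla^2f(x),w(x))$. Put $\kappa(x)=\kappa_{p,q}$ where $\nabla^2f(x)$ is invertible with signature $(p,q)$, and $\kappa(x)=0$ elsewhere. The product $\kappa\rho$ is continuous, because the signature can change only where $\rho$ vanishes.

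**Proposition 2.3.** *For all $f,l,u$ as above, admissible or not,*

$$
\limsup_{\varepsilon\to0}\varepsilon^{n/2}N_{\rm cont}(\varepsilon)\le\int_D\kappa\rho .
$$

*Proof.* Fix $\eta\in(0,\frac12)$ and $L\ge1$. Constants in $O(\cdot)$ may depend on $\eta$, but not on $L$ or $\varepsilon$. Extend $\mu=(u-l)/2$ continuously to a neighborhood of $D$.

*Local models.* Tile $\mathbb R^n$ by cubes of side $L\sqrt\varepsilon$. For each cube $K$ meeting $D$, choose $x_K\in K\cap D$, and put $H=\nabla^2f(x_K)$ and $\omega=(1-\eta)\varepsilon w(x_K)$. Let $Q_K$ be the second-order Taylor polynomial of $f$ at $x_K$, plus $\varepsilon\mu(x_K)$.

On $K\cap D$ we have $f+\varepsilon\mu-Q_K=o(\varepsilon)$ and $w-w(x_K)=o(1)$, uniformly in $K$. So for small $\varepsilon$,

$$
x\in K\cap D\ \text{ and }\ |t-Q_K(x)|\le\omega/2\quad\Longrightarrow\quad(x,t)\in\mathcal K_\varepsilon.\tag{4}
$$

Suppose that all eigenvalues $\lambda_i$ of $H$ satisfy $|\lambda_i|\ge\eta$. Use (2) with fixed periodic coverings of densities at most $(1+\eta)\theta_p$ and $(1+\eta)\theta_q$. Adding a suitable affine function gives a continuous piecewise linear $g_K$ with $|g_K-Q_K|\le\omega/2$.

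Otherwise, work in an orthonormal eigenbasis and interpolate each term $\frac12\lambda_iy_i^2$ with step $\sqrt{8\omega/(n\max\{|\lambda_i|,\eta\})}$. Each error ranges over an interval of length at most $\omega/n$, so we again obtain such a $g_K$. It has at most $C_0\sqrt\eta\,\varepsilon^{-n/2}$ cells per unit volume, with $C_0$ independent of $\eta$.

In both cases the cells are obtained from one of finitely many periodic subdivisions by a linear map of norm $O(\sqrt\varepsilon)$ whose inverse has norm $O(1/\sqrt\varepsilon)$. Thus they have diameter $O(\sqrt\varepsilon)$, and only $O(L^{n-1})$ of them come within $\sqrt\varepsilon$ of $\partial K$. The number meeting $K$ is at most

$$
\Big((1+\eta)^2(1-\eta)^{-n/2}(\kappa\rho)(x_K)+C_0\sqrt\eta\Big)L^n+O(L^{n-1}).\tag{5}
$$

*Gluing.* Let $g_0$ interpolate $f+\varepsilon\mu$ on the standard triangulation of a cubic grid of step $\delta\sqrt\varepsilon$. Its error is at most $(O(\delta^2)+o(1))\varepsilon$. For a small fixed $\delta$, its graph over $D$ therefore lies in $\mathcal K_\varepsilon$. On $K\cap D$ put

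$$
g=\operatorname{median}(g_K,\ g_0-\Lambda,\ g_0+\Lambda),\qquad\Lambda(x)=\operatorname{dist}(x,\partial K).
$$

This function lies between $g_K$ and $g_0$, so its graph is in the corridor. It equals $g_0$ on $\partial K$, so it is continuous on $D$. It equals $g_K$ wherever $\Lambda\ge\varepsilon\max w$.

For small $\varepsilon$, only the $O(L^{n-1})$ cells near $\partial K$ need to be subdivided. Each meets $O(1)$ simplices of $g_0$, and $\Lambda$ is a minimum of $2n$ affine functions on $K$. So $O(1)$ hyperplanes cut such a cell into convex polytopes on which $g$ is affine. Intersecting with $K\cap D$ preserves convexity.

Hence (5) also bounds the number of pieces of $g$ in $K$. Sum over $K$, and let $\varepsilon\to0$, then $L\to\infty$, then $\eta\to0$. □

### 2.3 Size of a Single Piece

The lower bounds start from the identity

$$
f\big(c+\tfrac{s+s'}2\big)+f\big(c-\tfrac{s+s'}2\big)-f\big(c+\tfrac{s-s'}2\big)-f\big(c-\tfrac{s-s'}2\big)=s^T\bar Hs',\tag{6}
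$$

where $\bar H$ is the average of $\nabla^2f(c+\alpha s+\alpha's')$ over $\alpha,\alpha'\in[-\frac12,\frac12]$.

**Lemma 2.4.** *Let $C$ be a convex piece with domain $P$, and let $s,s'\in\frac12(P-P)$. Then $|s^T\bar Hs'|\le2\omega(C)$ for some average $\bar H$ of values of $\nabla^2f$ on $P$.*

*Proof.* Write $s=\frac12(x_1-x_2)$ and $s'=\frac12(x_3-x_4)$ with $(x_i,t_i)\in C$. For $c=\frac14\sum x_i$, the four arguments in (6) are the midpoints of the pairs $13$, $24$, $14$ and $23$. The midpoints of the lifted pairs belong to $C$, and their heights cancel when added with the signs in (6). So the left side of (6) is a sum of two differences of values of $t-f(x)$ on $C$. □

Consider convex pieces $C_j\subset\mathcal K_{\varepsilon_j}$ with domains $P_j$ and $\varepsilon_j\to0$. We say that they *shrink to* $x_0$ if $\max_{x\in P_j}\|x-x_0\|\to0$. In that case we write $H=\nabla^2f(x_0)$ and $w_0=w(x_0)$. Continuity of $l$ and $u$ gives $\omega(C_j)\le\varepsilon_j(w_0+o(1))$.

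The diameter of $P_j$ can be much larger than $\sqrt{\varepsilon_j}$, so $f$ cannot be replaced by its Taylor polynomial. The next lemma identifies the part of the Hessian that remains under control.

**Lemma 2.5.** *Let the pieces $C_j$ shrink to $x_0$, with $H$ invertible and $\varepsilon_j^{-n/2}|P_j|$ bounded away from zero. Along a subsequence there are a partition of the coordinates into blocks $1,\dots,m$, a symmetric matrix $H_0$, and changes of variables $x=c_j+\sqrt{\varepsilon_j}M_j\xi$ with $|\det M_j|=1$, such that the following hold.*

1. *The domains $\tilde P_j$ in the variable $\xi$ are uniformly bounded.*
2. *We have $\det H_0=\det H$, and the block $(r,r')$ of $H_0$ vanishes unless $r+r'=m+1$.*
3. *Put $F_j(\xi)=f(x)/\varepsilon_j$. If $r+r'\le m+1$, the block $(r,r')$ of $\nabla^2F_j-H_0$ tends to zero uniformly on $\tilde P_j$.*

*Proof.* Let $S_j=(P_j-P_j)/(2\sqrt{\varepsilon_j})$. By Lemma 2.4,

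$$
|s^THs'|\le O(1)+o(1)\|s\|\,\|s'\|\qquad(s,s'\in S_j).\tag{7}
$$

John's theorem gives an orthonormal basis $e_1,\dots,e_n$ and numbers $0<a_1\le\dots\le a_n$, all depending on $j$, such that $a_ie_i\in S_j$ and $|s\cdot e_i|\le\sqrt n\,a_i$ on $S_j$. The volume assumption keeps $\prod a_i$ away from zero.

Pass to a subsequence along which the bases converge and all ratios $a_i/a_k$ and products $a_ia_k$ converge in $[0,\infty]$. Let $h$ be the matrix of $H$ in the limit basis. By (7),

$$
a_ia_k\to\infty\quad\Longrightarrow\quad h_{ik}=0.\tag{8}
$$

Since $h$ is invertible, some permutation $\pi$ has $h_{i\pi(i)}\ne0$ for all $i$. By (8), the products $a_ia_{\pi(i)}$ are bounded above. Their product is $(\prod a_i)^2$, so each is also bounded away from zero. Thus the lists $(\log a_i)$ and $(-\log a_i)$ agree up to a permutation and bounded errors. Sorting both lists gives $a_ia_{n+1-i}\asymp1$.

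Group the indices into maximal consecutive blocks within which the ratios $a_i/a_k$ stay bounded. The map $i\mapsto n+1-i$ sends block $r$ onto block $r^*=m+1-r$. Choose an index $i_r$ in each block, and put $\alpha_r=\sqrt{a_{i_r}/a_{i_{r^*}}}$. Then

$$
\alpha_r\asymp a_i\ \text{ for } i \text{ in block } r,\qquad\alpha_r\alpha_{r^*}=1,\qquad\alpha_r/\alpha_{r+1}\to0 .
$$

Let column $i$ of $M_j$ be $\alpha_re_i$, where $r$ is the block of $i$, and take $c_j\in P_j$. Then $|\det M_j|=1$ and assertion 1 holds.

The block $(r,r')$ of $\nabla^2F_j$ is $\alpha_r\alpha_{r'}$ times a matrix that converges uniformly to the same block of $h$. This factor tends to $0$ if $r+r'<m+1$, and equals $1$ if $r+r'=m+1$. So assertion 3 holds when $H_0$ consists of the blocks of $h$ with $r+r'=m+1$.

By (8), the blocks of $h$ with $r+r'>m+1$ vanish. Thus $h$ is block triangular about its antidiagonal, and $\det H_0=\det h=\det H$. □

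**Proposition 2.6.** *Let $n=2$. If linear pieces shrink to a point with $\det H<0$, then*

$$
\limsup_j\frac{|P_j|}{\varepsilon_j}\le\frac{4w_0}{\sqrt{|\det H|}}.
$$

*If $f$ is quadratic with $\det H<0$, every linear piece satisfies $|P|\le4\omega(C)/\sqrt{|\det H|}$.*

*Proof.* We first show that a nonnegative concave function $c$ on an interval satisfies, for $\gamma>0$,

$$
|x|\,c(x)\le\gamma\ \text{ for all }x\quad\Longrightarrow\quad\int c\le4\gamma.\tag{9}
$$

The convex set $\{x\ge0,\ 0\le y\le c(x)\}$ is disjoint from the open convex set $\{x>0,\ xy>\gamma\}$. Unless the first set has area zero, a tangent to the hyperbola $xy=\gamma$ separates them. Every such tangent cuts a triangle of area $2\gamma$ from the positive quadrant. The same argument for $x\le0$ proves (9).

Take a subsequence realizing the upper limit, which we may assume positive, and apply Lemma 2.5. If $m=2$, then $H_0=\begin{pmatrix}0&h\\h&0\end{pmatrix}$ with $h^2=|\det H|$. If $m=1$, one more fixed area-preserving linear change of variables puts $H_0$ in this form. Write $\xi=(y,x)$.

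Let $G_j$ be $F_j$ minus the rescaled affine function of the piece. On $\tilde P_j$, its range has length at most $w_0+o(1)$, and uniformly $\partial_y^2G_j\to0$ and $\partial_x\partial_yG_j\to h$. The domains are convex and uniformly bounded, so for suitable constants $x_j$,

$$
\partial_yG_j=h\,(x-x_j)+o(1).
$$

Let $c(x)$ be the length of the chord of $\tilde P_j$ on which $x$ is fixed. It is a concave function of $x$. Integrating along the chord gives $|h|\,|x-x_j|\,c(x)\le w_0+o(1)$. By (9), $|\tilde P_j|\le(4w_0+o(1))/|h|$.

For a quadratic $f$, an area-preserving change of variables gives the Hessian this form exactly, and the same argument has no error terms. □

The definite case is standard.

**Lemma 2.7.** *Let $G$ be positive definite, and suppose that $\nabla^2f\succeq G$ on the domain $P$ of a convex piece $C$, or that $-\nabla^2f\succeq G$ on $P$. Then $P$ lies in a translate of $\{x:x^TGx\le2\omega(C)\}$.*

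*Proof.* Let $c$ and $R$ be the center and radius of the smallest ball containing $P$ in the metric $G$. The center is a convex combination $\sum\lambda_ix_i$ of points of $P$ at distance $R$ from it. Strong convexity of $f$ or $-f$ gives $|\sum\lambda_if(x_i)-f(c)|\ge R^2/2$.

Choose $(x_i,t_i)\in C$. Since $(c,\sum\lambda_it_i)\in C$, the left side is at most $\omega(C)$. □

### 2.4 Minimality of the Number of Pieces in $\mathbb R^2$

One more lemma passes from single pieces to coverings. It holds in every dimension.

**Lemma 2.8.** *Let $E\subset D\setminus Z$ be compact, with $\nabla^2f$ invertible on $E$.*

1. *The diameters of the domains that meet $E$ tend to zero uniformly as $\varepsilon\to0$.*
2. *Fix $c>0$ and a class of pieces, either the linear ones or all convex ones. Suppose that every sequence in this class shrinking to a point $x_0\in E$ satisfies $\limsup\rho(x_0)\varepsilon_j^{-n/2}|P_j|\le c$. Then covering $E$ takes at least $(1-o(1))\,c^{-1}\varepsilon^{-n/2}\int_E\rho$ pieces of this class.*

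*Proof.* If assertion 1 fails, there are $\varepsilon_j\to0$ and segments of a fixed positive length, each starting in $E$ and contained in the domain of a piece of $\mathcal K_{\varepsilon_j}$. Each segment lifts to a segment in its piece, so $f$ is within $O(\varepsilon_j)$ of an affine function along it. Along a limit segment $f$ is affine. This contradicts $E\cap Z=\emptyset$.

By assertion 1 and compactness, every sequence of pieces with $\varepsilon_j\to0$ and domains meeting $E$ has a subsequence shrinking to a point of $E$. Since $\rho$ is continuous, $\int_{P\cap E}\rho\le(c+o(1))\varepsilon^{n/2}$ uniformly over the class. Summing over a covering proves assertion 2. □

**Theorem 2.9.** *Let $n=2$ and let the problem be admissible. Then $\varepsilon N_{\rm lin}(\varepsilon)$ and $\varepsilon N_{\rm cont}(\varepsilon)$ both converge to the right side of (1).*

*Proof.* The right side of (1) equals $\int_D\kappa\rho$. By Proposition 2.3, it suffices to bound $N_{\rm lin}$ from below.

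Assume first that $f$ is unruled, and fix $\eta\in(0,1)$. Choose a compact set $E_0\subset\{\det\nabla^2f<0\}\setminus Z$ with

$$
\int_{E_0}\rho\ge\int_{\det\nabla^2f<0}\rho-\eta .
$$

Choose disjoint closed squares $E_1,\dots,E_k$ in $D\cap\{\det\nabla^2f>0\}$, with centers $x_i$, such that

$$
\sum_i\rho(x_i)|E_i|\ge\int_{\det\nabla^2f>0}\rho-\eta .
$$

Take them so small that, on a neighborhood of $E_i$ in $D$,

$$
\pm\nabla^2f\succeq\pm(1-\eta)\nabla^2f(x_i)\succ0\quad\text{and}\quad\sup l+\sup u\le(1+\eta)w(x_i),
$$

with the appropriate sign. These squares avoid $Z$, since the Hessian is definite on them.

By Lemma 2.8, for small $\varepsilon$ no domain meets two of $E_0,\dots,E_k$, and a domain meeting a square stays in the chosen neighborhood.

Proposition 2.6 gives the hypothesis of Lemma 2.8(2) on $E_0$ with $c=2/\pi$. So at least $(1-o(1))\frac\pi{2\varepsilon}\int_{E_0}\rho$ domains meet $E_0$.

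By Lemma 2.7, the domains meeting $E_i$, $i\ge1$, lie in translates of one ellipse of area $\frac{1+\eta}{1-\eta}\,\varepsilon/\rho(x_i)$. There are therefore at least $\frac{1-\eta}{1+\eta}\,\theta_2\,\rho(x_i)|E_i|/\varepsilon$ of them. Adding these counts and letting $\eta\to0$ gives the lower bound.

A quadratic with $\det H\ge0$ has $Z=\emptyset$, so it has been covered. For a quadratic with $\det H<0$ and constant $l,u$, every piece has $\omega(C)\le\varepsilon w$. The second part of Proposition 2.6 then gives, for every $\varepsilon$,

$$
N_{\rm lin}(\varepsilon)\ge\frac{|D|\sqrt{|\det H|}}{4\varepsilon w}.\qquad\square
$$

**Remark 2.10.** Admissibility cannot simply be dropped. Take $f=xy$ on $[-1,1]^2$, with $l=u=(|x|+\delta)/2$. On the strip $|y-y_0|\le\varepsilon/2$, the affine function $xy_0$ stays in the corridor. Hence $N_{\rm lin}(\varepsilon)\le\lceil2/\varepsilon\rceil$, whereas the right side of (1) is $\log(1+1/\delta)$, which exceeds $2$ for small $\delta$.

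## 3 Extensions to Higher Dimensions and to General Formulations

This section considers arbitrary convex pieces in any dimension, and then deduces bounds on the number of integer variables.

### 3.1 Convex Pieces in $\mathbb R^n$

Let $H$ be symmetric and invertible, and let $S$ be compact. Then

$$
|s^THs'|\le2\omega\ \text{ for all }s,s'\in S\quad\Longrightarrow\quad|S|\le\frac{\beta_n(2\omega)^{n/2}}{\sqrt{|\det H|}}.\tag{10}
$$

Indeed, the hypothesis passes to $S'=\operatorname{conv}(S\cup-S)$ and says that $HS'\subset2\omega\,S'^\circ$. We may assume $|S'|>0$. By Blaschke–Santaló,

$$
|\det H|\,|S'|^2\le(2\omega)^n|S'|\,|S'^\circ|\le(2\omega)^n\beta_n^2 .
$$

For a quadratic $f$, Lemma 2.4 allows (10) to be applied directly. For a general $f$ we must avoid the blocks of the Hessian that Lemma 2.5 does not control. We use fiber symmetrizations, for which see Bianchi et al. [2017], and couple two sequences of random signs in opposite orders. A time-reversed coupling is used in a related way by Courtade et al. [2024].

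**Proposition 3.1.** *If convex pieces shrink to a point $x_0$ with invertible Hessian, then*

$$
\limsup_j\ \rho(x_0)\,\varepsilon_j^{-n/2}|P_j|\le1 .
$$

*If $f$ is quadratic with invertible Hessian and $l,u$ are constant, every convex piece satisfies $|P|\le\varepsilon^{n/2}/\rho$.*

*Proof.* In the quadratic case, apply Lemma 2.4 and (10) to $\frac12(P-P)$, whose volume is at least $|P|$ by Brunn–Minkowski.

In the general case, take a subsequence realizing the upper limit, assumed positive, and apply Lemma 2.5. Write $\xi_r$ for block $r$ of a vector $\xi$, and $r^*=m+1-r$. All $o(1)$ terms below are uniform in the chosen points.

*Symmetrization.* Let $R_r$ change the sign of block $r$. For a compact convex set $A$, define

$$
T_rA=\big\{\tfrac12(a+R_ra'):\ a,a'\in A,\ a_k=a'_k\text{ for all }k>r\big\}.
$$

This set is compact and convex. Fixing the blocks $k>r$ and applying Brunn–Minkowski in each fiber shows that $|T_rA|\ge|A|$. Put $S=T_m\cdots T_1\tilde P_j$, so that $|S|\ge\varepsilon_j^{-n/2}|P_j|$.

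Let $s\in S$. Unfolding the definitions, starting with $T_m$, gives points $p(\sigma)\in\tilde P_j$ indexed by $\sigma\in\{\pm1\}^m$ such that

$$
p_r(\sigma)\text{ depends only on }\sigma_r,\dots,\sigma_m,\qquad s_r=\mathbb E[\sigma_r\,p_r(\sigma)].\tag{11}
$$

Here $\sigma$ is uniformly distributed, and $\sigma_r$ records the choice between $a$ and $a'$ in $T_r$. Let $p'(\sigma')$ be such a family for a second point $s'\in S$.

*Coupling.* For $\tau\in\{\pm1\}^m$, couple the two sign vectors by $\sigma'_{r^*}=\tau_r\sigma_r$, and put

$$
\Phi(\tau)=\mathbb E\,F_j\Big(\frac{p(\sigma)+p'(\sigma')}2\Big).
$$

Lift $p(\sigma)$ and $p'(\sigma')$ to the rescaled piece, with heights $t(\sigma)$ and $t'(\sigma')$. The midpoints of the lifts belong to that piece. For every $\tau$ the vector $\sigma'$ is uniform, so the mean height of these midpoints does not depend on $\tau$. Consequently

$$
|\Phi(1,\dots,1)-\Phi(-1,\dots,-1)|\le w_0+o(1).\tag{12}
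$$

*Changing one sign.* Change $\tau_r$ from $-1$ to $1$, leaving the other entries fixed. Condition on all $\sigma_k$ with $k\ne r$, which also fixes all $\sigma'_k$ with $k\ne r^*$. Then

$$
p=b+\sigma_rd,\qquad p'=b'+\sigma'_{r^*}d'
$$

for bounded vectors $b,b',d,d'$. By (11), $d$ vanishes in the blocks above $r$, and $d'$ vanishes in the blocks above $r^*$.

By (6), the conditional change in $\Phi$ is $\frac12d^T\bar Hd'$, where $\bar H$ is an average of $\nabla^2F_j$ on $\tilde P_j$. Only blocks $(k,k')$ with $k\le r$ and $k'\le r^*$ contribute. They satisfy $k+k'\le m+1$, with equality only for $(r,r^*)$. By Lemma 2.5, the conditional change is therefore

$$
\tfrac12\,d_r^T(H_0)_{r,r^*}\,d'_{r^*}+o(1).
$$

The vector $d_r$ depends only on the $\sigma_k$ with $k>r$. The vector $d'_{r^*}$ depends only on the $\sigma'_k$ with $k>r^*$, that is, on the $\sigma_k$ with $k<r$. So the two vectors are independent, and by (11) their means are $s_r$ and $s'_{r^*}$. The change in $\Phi$ is thus $\frac12s_r^T(H_0)_{r,r^*}s'_{r^*}+o(1)$.

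Summing over $r$ and using (12) gives $|s^TH_0s'|\le2w_0+o(1)$ for all $s,s'\in S$. Since $\det H_0=\det H$, the result follows from (10). □

The quadratic bound is attained in every signature. Write $|H|$ for the matrix obtained from $H$ by replacing its eigenvalues by their absolute values.

**Lemma 3.2.** *Let $Q$ be a quadratic with Hessian $H$, let $G\succeq|H|$, and let $c\in\mathbb R^n$. Every point $(x,t)$ in the convex hull of the points*

$$
\big(c+d,\ Q(c+d)-\tfrac14d^THd\big),\qquad d^TGd\le2\omega,\tag{13}
$$

*satisfies $|t-Q(x)|\le\omega/2$.*

*Proof.* Consider a convex combination with weights $\lambda_i$, and put $\bar d=\sum\lambda_id_i$. Expanding $Q$ gives

$$
t-Q(x)=\tfrac14\Big(\sum_i\lambda_i(d_i-\bar d)^TH(d_i-\bar d)-\bar d^TH\bar d\Big).
$$

Since $|v^THv|\le v^TGv$ for all $v$, the absolute value is at most

$$
\tfrac14\Big(\sum_i\lambda_i(d_i-\bar d)^TG(d_i-\bar d)+\bar d^TG\bar d\Big)=\tfrac14\sum_i\lambda_i\,d_i^TGd_i\le\omega/2.\qquad\square
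$$

For invertible $H$ and $G=|H|$, the domain of this convex hull is an ellipsoid of volume exactly $1/\rho(H,\omega)$.

**Theorem 3.3.** *Let the problem be admissible, and put*

$$
V=\int_D\rho=\frac1{\beta_n}\int_D\frac{\sqrt{|\det\nabla^2f|}}{(2w)^{n/2}} .
$$

*Then*

$$
V\le\liminf_{\varepsilon\to0}\varepsilon^{n/2}N_{\rm conv}(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{n/2}N_{\rm conv}(\varepsilon)\le\theta_nV,\tag{14}
$$

*and the upper bound holds with pieces that are polytopes. Moreover,*

$$
\limsup_{\varepsilon\to0}\varepsilon^{n/2}N_{\rm cont}(\varepsilon)\le\Big(\max_{p+q=n}\kappa_{p,q}\Big)V,\qquad\max_{p+q=n}\kappa_{p,q}=O(n^{5/2}\log^2n).\tag{15}
$$

*Proof.* For unruled $f$, apply Proposition 3.1 and Lemma 2.8(2) with $c=1$, using compact sets $E$ for which $\int_E\rho$ approaches $V$. For quadratic $f$ with constant tolerance, either $V=0$ or the second part of Proposition 3.1 applies. This proves the lower bound.

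For the upper bound, use the cubes $K$ and the data $Q_K,H,\omega$ from the proof of Proposition 2.3. Put $G=|H|+\eta I$. Cover $\mathbb R^n$ periodically by translates of $\{d:d^TGd\le2\omega\}$, with density at most $(1+\eta)\theta_n$.

In the metric $G$, each Voronoi cell of the centers lies in its own ellipsoid. Intersect the cell with $K\cap D$, lift the vertices by (13), and take their convex hull. By Lemma 3.2 and (4), this polytope is a convex piece.

The number of pieces in $K$ is at most

$$
(1+\eta)\,\theta_n\,\rho\big(G,(1-\eta)w(x_K)\big)L^n+O(L^{n-1}).
$$

Summing over $K$ and letting $\varepsilon\to0$, then $L\to\infty$, then $\eta\to0$ proves (14).

The first inequality in (15) follows from Proposition 2.3. We have $\kappa_{n,0}=\kappa_{0,n}=\theta_n$. For $p,q\ge1$, Stirling's formula gives

$$
\frac{\kappa_{p,q}}{\theta_p\theta_q}=\frac{\Gamma(\frac p2+1)\,\Gamma(\frac q2+1)\,n^{n/2}}{\Gamma(\frac n2+1)\,p^{p/2}q^{q/2}}\le e^{1/3}\sqrt{\frac{\pi pq}n}\le\tfrac54\sqrt n .
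$$

Rogers' bound completes the proof. □

### 3.2 Number of Integer Variables

A *convex formulation* is a convex set $M$ in variables $(x,t,y,z)$, together with the requirement $z\in\mathbb Z^k$. The continuous vector $y$ may have any dimension. The formulation is *binary* if $z\in\{0,1\}^k$ is required. It *fits* the corridor if every feasible pair $(x,t)$ lies in $\mathcal K_\varepsilon$ and every $x\in D$ occurs in a feasible pair. This includes linear, second-order cone and semidefinite formulations.

**Theorem 3.4.** *Let the problem be admissible, with $V>0$.*

1. *As $\varepsilon\to0$, every binary convex formulation that fits $\mathcal K_\varepsilon$ satisfies*
$$
k\ge\frac n2\log_2\frac1\varepsilon+\log_2V-o(1).
$$
2. *For all sufficiently small $\varepsilon$, some MILP formulation that fits $\mathcal K_\varepsilon$ uses at most $\lfloor\log_2\theta_n\rfloor+1$ more binary variables than the best binary convex formulation. This excess is $O(\log n)$, and it is at most one for $n\le4$.*
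3. *If $f$ is quadratic and $l,u$ are constant, the bound in assertion 1 holds for every $\varepsilon$ without the term $o(1)$, and also for general integer variables.*

*Proof.* Each feasible binary vector $z$ gives a convex set of pairs $(x,t)$ whose closure is a convex piece. Hence $2^k\ge N_{\rm conv}(\varepsilon)$, and assertion 1 follows from (14).

Conversely, take $N$ polytopal pieces $C_i$ and distinct vectors $z_i\in\{0,1\}^{\lceil\log_2N\rceil}$. The slice of the polytope $\operatorname{conv}\bigcup_i(C_i\times\{z_i\})$ at a binary vector is empty or is one of the $C_i$. This is the standard logarithmic encoding, see Vielma et al. [2010].

By (14), we can take $N\le(\theta_n+o(1))N_{\rm conv}(\varepsilon)$, which gives the bound in assertion 2. For $n\le4$, the lattice $A_n^*$ shows that $\theta_n<2$, see Conway and Sloane [1999].

For assertion 3 we use the parity argument of Lubin et al. [2022]. Choose a feasible $(x,t,y,z)$ for each $x\in D$, and split $D$ into at most $2^k$ classes according to $z$ modulo $2$. The midpoint of two chosen solutions in the same class is feasible.

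The proof of Lemma 2.4 uses only such midpoints. So each class $A$ satisfies $|s^THs'|\le2\varepsilon w$ on $\frac12(A-A)$. By bilinearity the same holds on $\frac12(P-P)$, where $P$ is the closed convex hull of $A$. Brunn–Minkowski and (10) give $|P|\le\varepsilon^{n/2}/\rho$. These hulls cover $D$, so $2^k\ge\varepsilon^{-n/2}V$. □

## 4 Application to Products and to Sums of Norms

In this section the error is absolute, so $l=u=1$ and $w=2$.

### 4.1 Product of Two Variables

For $f=xy$, Proposition 2.6 shows that every linearization on convex pieces needs at least $|D|/(8\varepsilon)$ pieces, for every $\varepsilon$. Construction (2) amounts to writing

$$
xy=\Big(\frac{x+y}2\Big)^2-\Big(\frac{x-y}2\Big)^2
$$

and linearizing each square with step $2\sqrt\varepsilon$. Its cells have area $8\varepsilon$. This classical separable reformulation is thus asymptotically optimal among all piecewise linear functions with convex pieces.

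| Type of piece | Area per piece, divided by $\varepsilon$ |
|---|---|
| Interpolating triangles, Pottmann et al. [2000] | $2\sqrt5\approx4.47$ |
| Largest triangle, Burlacu et al. [2026] | $32\sqrt3/9\approx6.16$ |
| Optimal linear pieces, Theorem 2.9 | $8$ |
| Polytopes over hexagons, Theorem 3.3 | $6\sqrt3\approx10.39$ |
| Largest single convex piece, Proposition 3.1 | $4\pi\approx12.57$ |

*Table 1: Areas of pieces for $xy$ with absolute error $\varepsilon$*

Table 1 also shows that a smallest model of $xy$ is not the graph of a function. Polytopes that are not flat need about 23% fewer pieces than the best piecewise linear function.

### 4.2 Signed Sums of Euclidean Norms

The scheme of Duguet et al. [2022] treats a single norm, for which $\det\nabla^2f$ vanishes identically. Consider instead

$$
f(x)=\sum_{i=1}^mc_i\|x-a_i\|
$$

on a convex polygon $D$, with $m\ge2$ distinct centers $a_i\notin D$ and nonzero weights of either sign.

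This function is unruled. Along a line with arclength $s$, we have $\|x-a_i\|=\sqrt{(s-s_i)^2+d_i^2}$ with $d_i\ge0$. Exclude the perpendicular bisectors of pairs of centers, and the line containing all centers if there is one. On any other line the pairs $(s_i,d_i)$ are distinct and some $d_i$ is positive. The second derivative of that term has a complex singularity at $s_i+\sqrt{-1}\,d_i$ which no other term cancels. So $f$ is not affine on any segment of the line, and $Z$ lies in finitely many lines.

Let $r_i=\|x-a_i\|$, and let $\gamma_{ik}$ be the angle between $x-a_i$ and $x-a_k$. Each norm has a Hessian of rank one, and the Cauchy–Binet formula gives

$$
\det\nabla^2f=\sum_{i<k}\frac{c_ic_k\sin^2\gamma_{ik}}{r_ir_k}.
$$

Theorem 2.9 therefore gives an explicit asymptotic count. For example, put $J=\int_D|\sin\gamma_{12}|/\sqrt{r_1r_2}$. The sum $r_1+r_2$ needs asymptotically $J/(6\sqrt3\,\varepsilon)$ linear pieces, and the difference $r_1-r_2$ needs $J/(8\varepsilon)$.

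## 5 Conclusion

For unruled $C^2$ functions, and for quadratics with constant tolerance, we determined the exact asymptotic minimum number of linear pieces with convex domains in two variables. Requiring continuity does not change it. In $n$ variables, the same Hessian integral gives the asymptotic number of pieces within a factor polynomial in $n$, and the number of binary variables within an additive $O(\log n)$.

Three questions remain open here. The exact constants for $n\ge3$ are not determined; in the definite case they involve the covering density $\theta_n$. The exact constant for pieces that are not flat is unknown even for $xy$, where Table 1 places the optimal mean area between $6\sqrt3\,\varepsilon$ and $4\pi\varepsilon$. Finally, Remark 2.10 shows that ruled graphs with general corridors need a different formula.
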